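# How far interpolation can improve Poisson integral bounds on anomaly impact

Claude

*Autonomous unpublished manuscript*

**Abstract.** For scalar linear systems, the output-to-output gain (OOG) and the input-to-input gain (IIG) are bounded below through the $\mathcal H_\infty$ norm of a ratio $S$ of two transfer functions. For stable proper $S$, the Poisson integral bounds this norm below by a number $L$ computed from the non-minimum phase (NMP) zeros of $S$ and $1-S$. We determine how much larger the optimal interpolation bound from the same zeros can be, when each of the two lists has between $1$ and $n$ real or complex zeros. The largest value is $\exp\big((2n-1)\operatorname{arccosh}L^{1/n}\big)$, up to a factor polynomial in $n$. For fixed $n$ and $L\to\infty$, it is asymptotic to $\binom{2n-2}{n-1}L^{2-1/n}$. If the lists must be the complete zero sets of a system, this drops to $L(2\log L)^{n-1}/(n-1)!$. For $1/n\ll\log L\ll n$, the logarithm of the largest value is asymptotic to $\sqrt{8n\log L}$ in both settings. In particular, NMP zeros can force arbitrarily large anomaly impact while the Poisson bound tends to $1$.

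## I. INTRODUCTION

Model-based anomaly detection is limited by the attacks and faults that a residual fails to reveal. The OOG [2] measures the performance loss that a stealthy attack can cause. Dong, Zhang, Nguyen and Teixeira [1] introduced the IIG, which measures the energy of a fault that a disturbance can hide. They bounded both metrics through the norm of a ratio $S$. Following Freudenberg and Looze [3], they then bounded that norm in terms of the NMP zeros of $S$ and $1-S$. Their bound is large when the two groups of zeros are close, and approaches $1$ when the groups move apart.

The Poisson integral tests one zero at a time against the other group. Nevanlinna–Pick interpolation uses all the zeros together, and gives the optimal bound for any particular data through an eigenvalue problem [4], [5]. That formula does not show how far apart the two bounds can be. It therefore leaves open when the simple Poisson formula can be trusted.

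The closest quantitative result that we know is due to Fricain, Hartmann, Ross and Timotin [6]. They consider two polynomials with bounded coefficients, each of modulus at least $1/L$ at the zeros of the other. They bound the minimal solutions of Bézout's identity by $CL^2$, where $C$ is an unspecified function of the degrees. The exponent $2$ is sharp over unrestricted degrees. For infinite Blaschke products, it is known that a lower bound on the zero set need not control an inverse [7]–[9]. These works do not require the two lists to be the zeros and $1$-points of a single function, as they are in [1].

This paper makes three contributions, for scalar systems with a stable proper ratio.

(1) *Prescribed zeros*: We find the largest interpolation bound for every $n$ and $L$, up to a polynomial factor in $n$. For fixed $n$ and $L\to\infty$, we find its exact exponent and constant (Theorem 1).

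(2) *Complete zero sets*: In the setting of [1], with $n$ fixed and $L\to\infty$, the largest improvement is only the factor $(2\log L)^{n-1}/(n-1)!$ (Theorem 2).

(3) *Many zeros*: For $1/n\ll\log L\ll n$, we construct systems whose zeros force $\|S\|_\infty\ge\exp\big((1-o(1))\sqrt{8n\log L}\big)$. No interpolation bound has a larger constant in the exponent (Theorem 3).

**Notation:** $\mathbb D$ is the open unit disc, $\mathrm j$ is the imaginary unit, and $\rho(z,w)=|z-w|/|1-\bar wz|$ is the pseudo-hyperbolic metric. We use the variable $z=(s-1)/(s+1)$, so NMP zeros are zeros in $\mathbb D$. Stable proper transfer functions form the set $\mathcal R$ of real rational functions without poles in $\overline{\mathbb D}$. A *$1$-point* of $S$ is a zero of $1-S$. All points are counted with multiplicity, and $f\sim g$ means $f/g\to1$.

## II. PROBLEM FORMULATION

We describe the two bounds and then define the quantities that compare them.

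### A. Poisson bound

Let $S_O$ be the attack-to-performance transfer function divided by the attack-to-residual one. Let $S_I$ be the disturbance-to-residual transfer function divided by the fault-to-residual one. By [1, Theorem 1],
$$\mathrm{OOG}\ge\|S_O\|_\infty^2,\qquad \mathrm{IIG}\ge4\|S_I\|_\infty^2. \tag{1}$$
We write $S$ for either ratio and assume $S\in\mathcal R$. Every $S\in\mathcal R$ occurs, since the denominator can be taken to be $1$.

**Definition 1 (Configuration).** A configuration of size at most $n$ consists of lists $\alpha=(\alpha_1,\dots,\alpha_p)$ and $\beta=(\beta_1,\dots,\beta_q)$ in $\mathbb D$, with $1\le p,q\le n$. The lists have no common point, and each is invariant under conjugation. The configuration is *complete* if, for some $S\in\mathcal R$, $\alpha$ lists all the zeros and $\beta$ all the $1$-points of $S$ in $\mathbb D$.

Put
$$A(z)=\prod_i\frac{z-\alpha_i}{1-\bar\alpha_iz},\qquad B(z)=\prod_k\frac{z-\beta_k}{1-\bar\beta_kz},$$
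$$\mathcal L(\alpha,\beta)=\max_{i,k}\big\{|A(\beta_k)|^{-1},\,|B(\alpha_i)|^{-1}\big\}.$$
The bound on $\|S\|_\infty$ in [1, Theorem 2] is this maximum with $|B(\alpha_i)|^{-1}-1$ as the second entry. It lies between $\mathcal L-1$ and $\mathcal L$. Lemma 1 shows that the subtraction is unnecessary, so we call $\mathcal L$ the *Poisson bound*.

### B. Interpolation bound

The *interpolation bound* is
$$\mathcal M(\alpha,\beta)=\inf\{\|G\|_\infty:\ G\in A\mathcal H_\infty,\ 1-G\in B\mathcal H_\infty\}. \tag{2}$$
The infimum is unchanged if $G$ is restricted to $\mathcal R$. To see this, approximate $G(rz)$, with $r$ near $1$, by a Taylor polynomial. Then restore the interpolation conditions by adding a small Hermite polynomial, and take real parts of the coefficients.

Thus $\mathcal M$ is the best lower bound that is valid for every ratio having the listed zeros and $1$-points, and possibly others. It is also the infimal sensitivity peak of a biproper plant with unstable poles $\alpha$, NMP zeros $\beta$, and no poles or zeros on the imaginary axis [4], [5]. Results for arbitrary configurations therefore apply to the classical bound of [3] as well.

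### C. Problem statement

For $n\ge1$ and $L>1$, we study two quantities:

1. $\Phi_n(L)$, the supremum of $\mathcal M$ over configurations of size at most $n$ with $\mathcal L\le L$;
2. $\Psi_n(L)$, the same supremum over complete configurations.

Clearly $\Psi_n(L)\le\Phi_n(L)$. Throughout, we write
$$\ell=\log L,\qquad \theta=\operatorname{arccosh}L^{1/n}.$$

**Remark 1 (Scope).** Our upper bounds limit every argument that uses only the presence of the listed points, including that of [1]. An argument that also uses the absence of further points may give more. That is a problem of Gol'dberg type [10], which we do not treat.

## III. MAIN RESULTS

### A. Prescribed zeros

We begin with standard facts. A *test function* is a function $h$, holomorphic near $\overline{\mathbb D}$, with $\frac1{2\pi}\int_0^{2\pi}|h(e^{\mathrm jy})|\,dy\le1$. If $\omega$ is an automorphism of $\mathbb D$, then $(h\circ\omega)\omega'$ is also a test function. Since $|h(0)|\le1$, this gives $|h(z)|\le(1-|z|^2)^{-1}$.

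**Lemma 1 (Dual formula).** We have $\mathcal M(\alpha,\beta)=\mathcal M(\beta,\alpha)\ge\mathcal L(\alpha,\beta)$. Moreover,
$$\mathcal M(\alpha,\beta)=\sup_h\Big|\sum_{z\in\beta}\operatorname{Res}_z\frac h{AB}\Big|, \tag{3}$$
where $h$ ranges over test functions and the sum is over distinct points.

*Proof.* Let $G$ be admissible in (2). The maximum principle for $G/A$ gives $\|G\|_\infty\ge|A(\beta_k)|^{-1}$. If $\|G\|_\infty<\gamma$, then $(1-G)/(1-G/\gamma^2)$ has norm at most $\gamma$ and is admissible for $(\beta,\alpha)$. This proves the first claim.

Fix an admissible polynomial $G_0$. The admissible functions form the set $G_0+AB\mathcal H_\infty$, so $\mathcal M$ is the $L^\infty$ distance from $G_0/(AB)$ to $\mathcal H_\infty$. By duality [11, Ch. IV], this distance is $\sup_h\big|\frac1{2\pi\mathrm j}\oint hG_0/(AB)\,dz\big|$. The integrand has no poles at $\alpha$, and has the same residues as $h/(AB)$ at $\beta$. ∎

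The quantities $\mathcal L$, $\mathcal M$ and the residues in (3) are invariant under automorphisms, with $h$ transformed as above. None of our upper bounds uses conjugation symmetry, so we may apply automorphisms freely in proving them.

The next lemma is a sharp hyperbolic counterpart of the separation lemma [6, Lemma 3.3].

**Lemma 2 (Separation).** Consider a configuration of size at most $n$ with $\mathcal L\le L$, and let $z\in\mathbb D$. If some $\beta_k$ is a $\rho$-nearest point of the configuration to $z$, then $|A(z)|\ge e^{-n\theta}$. If some $\alpha_i$ is a nearest point, then $|B(z)|\ge e^{-n\theta}$.

*Proof.* In the first case, write $\rho(z,\alpha_i)=e^{-u_i}\ge r=\rho(z,\beta_k)$. The hyperbolic triangle inequality gives
$$\rho(\alpha_i,\beta_k)\le\frac{e^{-u_i}+r}{1+re^{-u_i}}\le\frac1{\cosh u_i}.$$
Set $u_i=0$ for $p<i\le n$. By convexity,
$$\ell\ge\sum_i\log\cosh u_i\ge n\log\cosh\Big(\frac1n\sum_iu_i\Big).$$
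Hence $-\log|A(z)|=\sum_i u_i\le n\theta$. The second case is symmetric. ∎

The exact constant for large $L$ comes from an inequality for polynomials.

**Lemma 3 (Residue inequality).** Let $P(\zeta)=\prod_{i=1}^n(\zeta-x_i)$ and $Q(\zeta)=\prod_{k=1}^n(\zeta-y_k)$. Suppose that $|P(y_k)|\ge1$ and $|Q(x_i)|\ge1$ for all $i,k$. Then the sum $F$ of the residues of $1/(PQ)$ at the zeros of $Q$ satisfies
$$|F|\le\binom{2n-2}{n-1}.$$
Equality holds when all $x_i=-\frac12$ and all $y_k=\frac12$.

*Proof.* For index sets $I,J$, let $F(I,J)$ be the same sum with only the factors indexed by $I$ and $J$ retained. For $i\in I$ and $k\in J$, partial fractions give
$$F(I,J)=\frac{F(I,J\setminus\{k\})-F(I\setminus\{i\},J)}{x_i-y_k}.$$
Apply this repeatedly until one set is empty. At each step choose a pair in the current $I\times J$ that maximizes $w_{ik}=\log|x_i-y_k|$.

We have $F(I,\emptyset)=0$. Also, $F(\emptyset,J)$ equals $1$ if $|J|=1$ and $0$ otherwise. A branch therefore contributes only if it reaches a state $(\{a\},\{b\})$. This takes $n-1$ deletions of each type, so there are $\binom{2n-2}{n-1}$ contributing branches. Each contributes a term of modulus $e^{-W}$, where $W$ is the sum of its $2n-1$ chosen weights.

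The chosen weights are nonincreasing and end with $w_{ab}$. Hence $W\ge(2n-1)w_{ab}$. When an index $i\ne a$ is deleted, the pair $(i,b)$ is still available, so the chosen weight is at least $w_{ib}$. Likewise, when $k\ne b$ is deleted, the chosen weight is at least $w_{ak}$. Hence
$$W+w_{ab}\ge\sum_iw_{ib}+\sum_kw_{ak}=\log|P(y_b)Q(x_a)|\ge0.$$
Whatever the sign of $w_{ab}$, one of these two inequalities gives $W\ge0$. This proves the bound. In the stated equality case, $F=\binom{-n}{n-1}$. ∎

**Theorem 1 (Largest improvement for prescribed zeros).** For all $n\ge1$ and $L>1$,
$$\frac{e^{(2n-1)\theta}}{8\sqrt n}\le\Phi_n(L)\le3n^2e^{(2n-1)\theta}. \tag{4}$$
For fixed $n$ and $L\to\infty$,
$$\Phi_n(L)\sim\binom{2n-2}{n-1}L^{2-1/n}. \tag{5}$$

*Proof.* See the Appendix. ∎

As in [6], the upper bound comes from a contour that separates the two lists. We claim no novelty for the existence of examples of order $L^{2-1/n}$. The new points are the matching upper bound, its exact constant, and the dependence on $n$.

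### B. Complete zero sets

The examples for Theorem 1 put all of $\alpha$ at one point and all of $\beta$ at another. For $n\ge2$ and large $L$, no system has these as its only zeros and $1$-points. In fact, completeness changes the order of growth.

**Theorem 2 (Largest improvement for complete zero sets).** For fixed $n$ and $L\to\infty$,
$$\Psi_n(L)\sim\frac{L\,(2\log L)^{n-1}}{(n-1)!}.$$

*Proof.* See the Appendix. ∎

With a fixed number of zeros, the bound of [1] thus agrees with the interpolation bound up to logarithmic factors. With many zeros, completeness no longer helps to leading order.

**Theorem 3 (Largest improvement for many zeros).** Let $n$ and $L$ vary so that $n\log L\to\infty$ and $(\log L)/n\to0$. Then
$$\log\Psi_n(L)\sim\log\Phi_n(L)\sim\sqrt{8n\log L}.$$

*Proof.* See the Appendix. ∎

**Corollary 1 (Large impact with a Poisson bound near one).** Let $L_n>1$ for $n\ge1$. The sequence $\Psi_n(L_n)$ is bounded if and only if $n\log L_n$ is bounded.

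Moreover, there are complete configurations of size at most $n$ with $\mathcal L\to1$ and the following property for large $n$. Whenever $S_O\in\mathcal R$ (respectively $S_I\in\mathcal R$) has these zeros and $1$-points, the OOG (respectively the IIG) is at least $\exp(5\sqrt n/\log n)$.

*Proof.* If $n\log L_n$ is bounded, then so is $n\theta$, and estimate (10) of the Appendix applies. Otherwise, apply Theorem 3 to $\min(L_n,2)$ along a subsequence. For the last claim, take $\log L=(\log n)^{-2}$ in Theorem 3, and use (1) and $2\sqrt8>5$. ∎

## IV. NUMERICAL EXAMPLES

If $q=1$, then $A/A(\beta_1)$ is admissible, so $\mathcal M=\mathcal L$. This covers the example of [1] at $\tau=20$, where $1-S$ has numerator $19.94s^2+19.44s-0.788$. A gap requires at least two points in each list.

For a complete configuration with a gap, take
$$S=\Big(\frac{100(s-1)}{s+19}\Big)^4=\Big(\frac{10z}{1-0.9z}\Big)^4.$$
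Here $A=z^4$, and the $1$-points are $1/(0.9+10\mathrm j^k)$ for $k=0,\dots,3$. Thus $\mathcal L=10.9^4<14116$, and
$$B(z)=\frac{10^4z^4-(1-0.9z)^4}{10^4-(z-0.9)^4}.$$
Use (3) with the lists exchanged and $h=1$. It bounds $\mathcal M$ below by the modulus of the coefficient of $z^3$ in $1/B$. Modulo $z^4$, the function $1/B$ is $-10^4(1-0.9z)^{-4}$ plus a Blaschke product. Hence
$$\mathcal M\ge10^4\cdot20\cdot0.9^3-1=145799.$$
The resulting bounds on both gains improve by a factor greater than $100$.

For prescribed zeros, take a twenty-fold zero at $s=1$ and a twenty-fold $1$-point at $s=100$. Then $\mathcal L=(101/99)^{20}<1.5$. Estimate (7) of the Appendix, with $t=9/11$, gives $\mathcal M>118$.

## V. CONCLUSIONS

For scalar systems, we found the worst-case gap between the Poisson and interpolation bounds. With a fixed number of zeros and large $L$, the gap is a power of $L$ for prescribed zeros and a power of $\log L$ for complete zero sets. With $n$ zeros, the Poisson bound guarantees a bounded interpolation bound only when it is $1+O(1/n)$. We do not know whether two $n$-fold points attain $\Phi_n(L)$ for every $L$. The asymptotics of $\Psi_n(L)$ when $\log L$ is comparable to $n$ also remain open.

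## APPENDIX

For each asymptotic upper bound, we take an arbitrary sequence of configurations and test functions and prove the bound along a subsequence. This suffices. The sequence index is suppressed.

### Proof of Theorem 1

Put $t=e^{-\theta}$.

*Upper bound in (4).* Let $\Omega$ be the set of points of $\mathbb D$ that are strictly $\rho$-closer to $\beta$ than to $\alpha$. Let $E_{ik}$ be the set of points for which $\alpha_i$ and $\beta_k$ are both nearest points of the configuration. Each $E_{ik}$ lies on a hyperbolic geodesic. The boundary of $\Omega$ consists of finitely many arcs, which lie in these sets or on the unit circle.

The sum in (3) equals $\frac1{2\pi\mathrm j}\int_{\partial\Omega}h/(AB)\,dz$. Its modulus is therefore at most
$$1+\frac1{2\pi}\sum_{i,k}\int_{E_{ik}}\frac{|h|}{|AB|}\,|dz|. \tag{6}$$
To estimate one integral, move $\alpha_i,\beta_k$ by an automorphism to $\pm\mathrm jy$ with $y$ real. Then $E_{ik}\subset(-1,1)$. For $x\in E_{ik}$, every point of the configuration is at distance at least $\rho(x,\mathrm jy)\ge|x|$ from $x$. Together with Lemma 2, this gives
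$$|AB(x)|\ge\max(t,|x|)^{2n}.$$

The Fejér–Riesz inequality [12, Theorem 3.13] states that $\int_{-1}^1|h|\,dx\le\pi$ for test functions.

- If $t\ge\frac12$, the integral is at most $\pi t^{-2n}\le2\pi t^{1-2n}$.
- If $t<\frac12$, the part $|x|>\frac12$ contributes at most $\pi4^n\le2\pi t^{1-2n}$. On $|x|\le\frac12$ we have $|h|\le\frac43$, and $\int_{\mathbb R}\max(t,|x|)^{-2n}dx\le4t^{1-2n}$.

Each integral is thus at most $(2\pi+\frac{16}3)t^{1-2n}<4\pi t^{1-2n}$. Hence (6) is at most $1+2n^2t^{1-2n}\le3n^2t^{1-2n}$.

*Lower bound in (4).* Let $\alpha$ consist of $n$ copies of $-t$, and $\beta$ of $n$ copies of $t$. Then $\mathcal L=(\cosh\theta)^n=L$. Take $h=1$ and integrate around the right half-disc. The semicircle contributes at most $\frac12$. On the diameter,
$$\frac{(-1)^n}{AB(\mathrm jy)}=\Big(\frac{1+t^2y^2}{t^2+y^2}\Big)^n\ge t^{-2n}\max\Big(0,\,1-\frac{ny^2}{t^2}\Big).$$
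Therefore
$$\mathcal M\ge\frac{2\,t^{1-2n}}{3\pi\sqrt n}-\frac12. \tag{7}$$
Since $\mathcal M\ge1$, we have $\mathcal M\ge\frac23(\mathcal M+\frac12)$. The claim follows because $4/(9\pi)>1/8$.

*Proof of (5).* Put $\varepsilon=L^{-1/n}\to0$. Then $t\ge\varepsilon/2$, $t/\varepsilon\to\frac12$, and $\varepsilon^{1-2n}=L^{2-1/n}$. Let $\Delta$ be the $\rho$-diameter of the configuration if $p=q=n$, and let $\Delta=1$ otherwise. Along a subsequence, $\Delta/\varepsilon$ either tends to infinity or is bounded.

Suppose that $\Delta/\varepsilon\to\infty$. In the coordinates used for $E_{ik}$, we also have $|AB(x)|\ge|x|^{2n-1}\Delta/2$. Indeed, either there are at most $2n-1$ factors, or one factor has modulus at least $\Delta/2$. Substitute $x=\varepsilon\xi$. The part $|x|\le\frac12$ of each integral in (6) is at most
$$\frac43\,\varepsilon^{1-2n}\int_{\mathbb R}\min\Big\{\max(\tfrac12,|\xi|)^{-2n},\ \frac{2\varepsilon}\Delta|\xi|^{1-2n}\Big\}\,d\xi.$$
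This is $o(\varepsilon^{1-2n})$ by dominated convergence. The rest of (6) is $O(1)$.

Suppose instead that $\Delta=O(\varepsilon)$. Then $p=q=n$. Move $\alpha_1$ to $0$, and pass to a subsequence with $\alpha_i/\varepsilon\to x_i$ and $\beta_k/\varepsilon\to y_k$. In the notation of Lemma 3, locally uniformly in $\zeta$,
$$\varepsilon^{-n}A(\varepsilon\zeta)\to P(\zeta),\qquad\varepsilon^{-n}B(\varepsilon\zeta)\to Q(\zeta),\qquad h(\varepsilon\zeta)-h(0)\to0.$$
The condition $\mathcal L\le\varepsilon^{-n}$ gives the hypotheses of Lemma 3. In particular, $x_i\ne y_k$. Integrating on fixed small circles around the distinct $y_k$ shows that the sum in (3) is $\varepsilon^{1-2n}(h(0)F+o(1))$.

Lemma 3 now gives the upper bound in (5). The configuration used for (7), with $h=1$, converges to the equality case and gives the lower bound. ∎

The next lemma is where completeness enters. The device of taking high roots is borrowed from the proof of Montel's theorem presented in [14].

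**Lemma 4 (Growth of the zero-free factor).** Fix $n$. Consider a sequence of holomorphic functions $S=Ae^\varphi$ on $\mathbb D$, each with at most $n$ zeros and at most $n$ $1$-points, where $A$ is the Blaschke product of the zeros. Suppose that $0\le\operatorname{Re}\varphi(0)\le\ell$ and $\ell\to\infty$. Then, along a subsequence,
$$\varphi(\zeta/\ell)-\varphi(0)\to\kappa\zeta$$
locally uniformly in $\mathbb C$, where $|\kappa|\le2$.

*Proof.* Pass to a subsequence along which the zeros and $1$-points are constant in number and converge in $\overline{\mathbb D}$. Let $Z$ be the finite set of their limits in $\mathbb D$. Put $N=\lceil\ell\rceil$ and $u=\operatorname{Re}\varphi/N$.

Take a disc whose closure lies in $\mathbb D\setminus Z$. Eventually, $S$ has a holomorphic $N$th root $g$ there, and $g$ omits $0$ and all $N$th roots of unity. Since $\log|A|$ stays bounded on the disc, $\log|g|=u+o(1)$.

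By Montel's theorem on functions omitting $0$ and $1$, and Hurwitz's theorem, a subsequence of $g$ converges locally uniformly to $0$, to $\infty$, or to a zero-free holomorphic function. A nonconstant limit omits the unit circle. Otherwise, the images of $g$ would eventually contain a fixed neighbourhood of a point of that circle, and hence an $N$th root of unity.

Use a diagonal argument on the connected set $\mathbb D\setminus Z$. Along a subsequence, $u$ converges locally uniformly there to $-\infty$, to $+\infty$, or to a harmonic function $u_*$. Each $u$ is harmonic on all of $\mathbb D$, so the maximum principle extends the convergence across $Z$. Since $0\le u(0)\le1$, the limit is finite.

If $u_*$ is nonconstant, it has no zeros outside $Z$. A real harmonic function has no isolated zeros, so $u_*$ then has no zeros at all. In every case, $u_*\ge0$ and $u_*(0)\le1$. Harnack's inequality gives $|\nabla u_*(0)|\le2$.

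Finally, $\varphi'/N$ converges locally uniformly to $\partial_xu_*-\mathrm j\partial_yu_*$. Its value at $0$ is the required $\kappa$. ∎

### Proof of Theorem 2

*Upper bound.* Let $S=Ae^\varphi$ realize a complete configuration with $\mathcal L\le L$. Then
$$0<\operatorname{Re}\varphi(\beta_k)=-\log|A(\beta_k)|\le\ell. \tag{8}$$
Since $B$ divides $1-S$, we may replace $h/(AB)$ in (3) by $hS/(AB)=he^\varphi/B$.

Pass to a subsequence along which $q$ is constant and every $\ell\rho(\beta_k,\beta_l)$ converges in $[0,\infty]$. Group the $\beta_k$ into clusters, two points being in the same cluster when this limit is finite.

Consider one cluster, labelled $\beta_1,\dots,\beta_m$, and move $\beta_1$ to $0$. Along a further subsequence, $\ell\beta_k\to y_k$ for $k\le m$, while $\ell|\beta_l|\to\infty$ for $l>m$. Locally uniformly in $\zeta$,
$$B(\zeta/\ell)=(1+o(1))\,b\,\ell^{-m}\prod_{k\le m}(\zeta-\ell\beta_k),\qquad b=\prod_{l>m}(-\beta_l).$$
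By (8), Lemma 4 applies. Integrate on a fixed large circle in the variable $\zeta$. The contribution of the cluster to (3) has modulus
$$\frac{\ell^{m-1}e^{\operatorname{Re}\varphi(0)}}{|b|}\big(|h(0)|\,|D|+o(1)\big), \tag{9}$$
where $D$ is the divided difference of $e^{\kappa\zeta}$ at $y_1,\dots,y_m$.

By the Hermite–Genocchi formula, $(m-1)!\,D$ is an average of $\kappa^{m-1}e^{\kappa\zeta}$ over the convex hull of the $y_k$. Thus
$$|D|\le\frac{2^{m-1}}{(m-1)!}\max_k|e^{\kappa y_k}|.$$
By (8) and Lemma 4, $e^{\operatorname{Re}\varphi(0)}\le L$ and
$$e^{\operatorname{Re}\varphi(0)}|e^{\kappa y_k}|=(1+o(1))e^{\operatorname{Re}\varphi(\beta_k)}\le(1+o(1))L.$$
Hence (9) is at most $(1+o(1))L(2\ell)^{m-1}/\big(|b|\,(m-1)!\big)$.

If $m<q$, then $1/|b|=o(\ell^{q-m})$. If $m=q$, then $b=1$. Every cluster with $m<n$ therefore contributes $o(L\ell^{n-1})$. A cluster with $m=n$ is the only cluster, and it satisfies the claimed bound.

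*Lower bound.* Fix $r\in(0,1)$ and $\delta>0$, and put $\lambda=\ell-\delta$. By Taylor approximation, choose a real polynomial $g$ that equals $e^\varphi$ on $\overline{\mathbb D}$, where
$$\Big|\varphi(z)-\lambda\frac{1+rz}{1-rz}\Big|\le\frac1\lambda.$$
Let $S=z^ng$. For large $\lambda$, we have $|g|\ge e^{c\lambda}$ on $\overline{\mathbb D}$, with $c=c(r)>0$. So $S$ has exactly $n$ zeros in $\mathbb D$, and by Rouché's theorem it has exactly $n$ $1$-points there.

These satisfy $|\beta_k|^{-n}=|g(\beta_k)|\ge e^{c\lambda}$. Thus $\ell\beta_k\to0$, and consequently $|\beta_k|^{-n}\sim e^\lambda$. Also $|B(0)|^{-1}=\prod_k|\beta_k|^{-1}\sim e^\lambda$. Hence $\mathcal L\le L$ for large $L$.

Formula (9) applies with $h=1$, $m=n$, all $y_k=0$, and $\kappa=2r$. It gives
$$\mathcal M\ge(1+o(1))\,e^{-\delta}L\,\frac{(2r\ell)^{n-1}}{(n-1)!}.$$
Let $\delta\to0$ and $r\to1$. ∎

### Proof of Theorem 3

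*Upper bound.* We use the corona estimate of Tolokonnikov and Uchiyama ([13]; see [6, (1.5)]). Suppose that $f,g\in\mathcal H_\infty$ have norm at most $1$, and that $|f|+|g|\ge\delta$ on $\mathbb D$, with $0<\delta\le1$. Then $fu+gv=1$ has a solution with $\|u\|_\infty,\|v\|_\infty\le C\delta^{-2}\log(2/\delta)$, where $C$ is absolute.

By Lemma 2, this applies to $A$ and $B$ with $\delta=e^{-n\theta}$. The function $Au$ is admissible, so
$$\Phi_n(L)\le C(1+n\theta)e^{2n\theta}. \tag{10}$$
In the stated range, $n\theta\sim\sqrt{2n\ell}\to\infty$. This proves the upper bound.

That corona solutions can require norm of order $\delta^{-2}$ also goes back to [13]. Here we must reach this order, on the logarithmic scale, with the complete zero sets of one system whose Poisson bound is at most $L$.

*Step 1: construction.* Fix an integer $m\ge1$ and $\epsilon\in(0,1)$. Let $\psi$ be the real even polynomial with $\operatorname{Re}\psi(e^{\mathrm jy})=c\sin^{2m}y$, where $c>0$. Then $\psi(\pm1)=0$, and $\operatorname{Re}\psi>0$ on $\overline{\mathbb D}\setminus\{\pm1\}$. Hopf's lemma gives $\psi'(1)<0$. Choose $c$ so that $\psi'(1)=-1$. For $z=e^{-x-\mathrm jy}$ with $x,y\to0$,
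$$\operatorname{Re}\psi=c\sin^{2m}y+(1+o(1))x,\qquad\operatorname{Im}\psi=(1+o(1))y. \tag{11}$$
Fix an open disc $V$ centred at $1$, of radius at most $1/10$, on which $\psi$ is injective. Put
$$\eta=\sqrt{2\ell/n},\quad w=(\eta/c)^{1/(2m)},\quad N=(1-\epsilon)n,\quad\lambda=\pi N/w,\quad K=\lceil\lambda\eta\rceil.$$
Then $\eta\to0$, $w\to0$, $N\eta\to\infty$, $\lambda\eta\to\infty$ and $K=o(\lambda)$. Define $\varphi=\lambda(\psi-\eta)$ and
$$\chi(z)=\sum_{\nu=K+1}^{2K+1}\binom{2K+1}\nu\Big(\frac{1-z}2\Big)^\nu\Big(\frac{1+z}2\Big)^{2K+1-\nu}.$$
We have $\chi(z)+\chi(-z)=1$. The binomial coefficients in the sum add up to $4^K$, so
$$|\chi(z)|\le\tfrac12|1-z|\,|1-z^2|^K\qquad\text{for }\operatorname{Re}z\ge0.$$
Let $S$ be a real polynomial with $|S-\chi-e^\varphi|<\frac12e^{-K}$ on $|z|\le2$. Then
$$|S-e^\varphi|<e^{-K}\ \text{ on }V,\qquad|S-1-e^\varphi|<e^{-K}\ \text{ on }-V. \tag{12}$$

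*Step 2: all zeros and $1$-points.* On $\mathbb D\setminus(V\cup-V)$, we have $\operatorname{Re}\psi\ge c_1>0$. Hence, eventually, $|S|\ge e^{\lambda(c_1-\eta)}-2^K-2>1$ there. On all of $\mathbb D$, we have $|e^\varphi|\ge e^{-\lambda\eta}\ge e^{-K}$. By (12), all $1$-points in $\mathbb D$ lie in $V$, and all zeros in $\mathbb D$ lie in $-V$.

Use $\varphi$ as a coordinate on $V$. Outside the discs $|\varphi-2\pi\mathrm j\nu|<1$, $\nu\in\mathbb Z$, the modulus $|e^\varphi-1|$ has a positive absolute lower bound. By (12), every $1$-point in $V$ lies in one of these discs. By Rouché's theorem, each disc whose closure lies in $\varphi(V)$ contains exactly one. At that point,
$$\psi=\eta+\mathrm j\tau_\nu+O(1/\lambda),\qquad\tau_\nu=2\pi\nu/\lambda.$$

A $1$-point in $\mathbb D$ has $\operatorname{Re}\psi\le(1+o(1))\eta$. These points therefore tend to $1$ uniformly, and (11) gives $|\tau_\nu|\le2w$ for them. Conversely, $\psi(V)$ is a fixed neighbourhood of $0$, so every $\nu$ with $|\tau_\nu|\le2w$ gives a $1$-point in $V$. Since $1/\lambda=o(\eta)$, (11) shows that its depth $x=-\log|z|$ is
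$$x=\eta\big(1-(\tau_\nu/w)^{2m}+o(1)\big),$$
uniformly in $\nu$. The point lies in $\mathbb D$ exactly when $x>0$.

The numbers $\tau_\nu/w$ have spacing $2/N$. Hence $S$ has $(1+o(1))N$ $1$-points in $\mathbb D$, each of depth at most $(1+o(1))\eta$. By a Riemann sum, their depths add up to $(1+o(1))\sigma$, where
$$\sigma=\frac{2m}{2m+1}N\eta=\frac{2m}{2m+1}(1-\epsilon)\sqrt{2n\ell}.$$
Since $\psi$ is even, the same argument applies to the zeros in $-V$, with $\tau_\nu=(2\nu+1)\pi/\lambda$. They tend to $-1$ and satisfy the same estimates. The complete configuration $(\alpha,\beta)$ of $S$ thus has size at most $n$ for large $n$.

*Step 3: the Poisson bound.* We use the identity
$$1-\rho(z,z')^2=\frac{(1-|z|^2)(1-|z'|^2)}{|1-\bar zz'|^2}. \tag{13}$$
It gives $-\log\rho(\alpha_i,\beta_k)\le(1+o(1))\eta^2/2$ uniformly. Therefore, for large $n$,
$$\log\mathcal L\le(1+o(1))N\eta^2/2=(1-\epsilon+o(1))\ell\le\ell.$$

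*Step 4: the interpolation bound.* Define the harmonic functions
$$U(z)=\frac{1-|z|^2}{|1+z|^2},\qquad W(z)=\frac{1-|z|^2}{|1-z|^2}.$$
By (13) and Step 2, $-\sigma^{-1}\log|A|\to U$ and $-\sigma^{-1}\log|B|\to W$ locally uniformly in $\mathbb D$.

Fix $\gamma\in(0,2)$. Suppose that, along a subsequence, there are admissible functions $G$ with $\|G\|_\infty\le e^{\gamma\sigma}$. We have $|G|\le\|G\|_\infty|A|$ and $|1-G|\le(1+\|G\|_\infty)|B|$. Hence, locally uniformly,
$$|G|\le e^{\sigma(\gamma-U+o(1))},\qquad|1-G|\le e^{\sigma(\gamma-W+o(1))}. \tag{14}$$
Cauchy's estimate on discs of radius $1/\sigma$ then gives
$$|G'|\le e^{\sigma(\gamma-\max(U,W)+o(1))}.$$

Choose $R\in(\frac13,1)$ with $\gamma+1-R^2<2$. On $|z|=R$, we have $\min(U,W)\le1-R^2$, so
$$\log|G'|+\sigma(U+W)\le\sigma\big(\gamma+1-R^2+o(1)\big).$$
The left side is subharmonic, so the inequality holds for $|z|\le R$. On the real axis $UW=1$, and thus $U+W\ge2$. It follows that $G'\to0$ uniformly on $[-R,R]$.

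However, $U(-R)=W(R)=(1+R)/(1-R)>2$. So (14) gives $G(-R)\to0$ and $G(R)\to1$, a contradiction.

Thus $\log\Psi_n(L)\ge(2-o(1))\sigma$. Letting $\epsilon\to0$ and $m\to\infty$ gives the matching lower bound. ∎
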